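# Logarithmically Many Gold Labels Suffice for Surrogate-Assisted Index Regression with Sub-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate outcomes are used to reduce the number $n$ of gold-standard labels needed for $s$-sparse logistic regression in dimension $p$. For general covariate distributions and an unknown link, the SASH method of Liu, Liu, Guo and Cai still requires $n\gg s\log p$, as the supervised Lasso does. We show that the right order is $\log p$.

We allow any sub-Gaussian design with well-conditioned covariance. The mean of the surrogate may be an unknown smooth function, not constant on any line, of a fixed number $r$ of sparse indices whose span contains the target. The surrogates need not identify these indices, but we prove that they narrow them, to any fixed accuracy, to $p^{O(1)}$ candidates. Under a local curvature condition, $N$ surrogate observations then give the $\ell_2$ rate $\sqrt{\log p/n}+\sqrt{s\log p/N}$. This rate is minimax when $r<s\le\sqrt p$ and $N\ge n$.

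For one index and a signal bounded away from zero there is a threshold. With fewer than $c\log p$ labels no estimator is uniformly consistent, even if $N=\infty$. With more than $C\log p$ labels, the label term drops to $n^{-1/2}$. The estimator runs in polynomial time when $N\ge Cs^C\log p$. All constants, including the exponents, depend on $r$ and on the regularity parameters, and they are large.

## 1 Introduction

### 1.1 Background

In electronic health records, a reliable disease label requires chart review, whereas surrogates such as diagnostic codes exist for every patient. The basic design question is how many charts must be reviewed.

Liu et al. (2026) study it when the surrogate follows a single index model (SIM) in the direction of the logistic coefficient. Their estimator, SASH, attains the rate $n^{-1/2}+\sqrt{s\log p/N}$. Since the SIM loss is non-convex, SASH starts from a supervised Lasso, and its theory needs $s\log p=o(n)$. Thus the guarantee begins only when the labels alone already give a consistent estimate.

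The obstacle is partly one of identification. With a non-Gaussian design, many distant directions can explain the surrogate perfectly. We ask how many such directions there can be, and whether they can all be found efficiently.

### 1.2 Problem Setup

We observe $n$ independent copies of $(Y,X)$, with $X\in\mathbb R^p$ and
$$
\mathbb P(Y=1\mid X)=g(\alpha_0+\beta_0^\top X),\qquad g(a)=e^a/(1+e^a).\tag{1}
$$
Independently, we observe $N$ independent copies of $(S,X)$ with
$$
\mu(X):=\mathbb E(S\mid X)=f(B^\top X),\qquad \beta_0\in\operatorname{span}(B).\tag{2}
$$
The unknown matrix $B\in\mathbb R^{p\times r}$ has orthonormal columns and at most $s$ nonzero rows. The link $f$ and the law of $X$ are unknown. The two samples may come from different sites and have different covariate laws.

For $r=1$, model (2) is the SIM of Liu et al. Larger $r$ permits violations of that model. For example, suppose a code is recorded only when the disease is present and the patient seeks care. If these events are independent given $X$ and each follows a logistic model, then (2) holds with $r=2$.

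The following example shows the failure of identification. Let $\tau$ be uniform on $[0,1]$. Given $\tau$, let the $Z_j$ be independent Bernoulli$(\tau)$ variables, and put
$$
X_j=\tau-Z_j,\qquad S=\cos(2\pi\tau).\tag{3}
$$
Then $X$ is sub-Gaussian with covariance $I/6$, and $S=\cos(2\pi X_j)$ for every $j$. No amount of surrogate data can distinguish these $p$ directions.

### 1.3 Related Literature

The closest work is Liu et al. (2026). Earlier surrogate methods recover the direction by linear regression, which relies on Gaussian-type linearity conditions on the design (Neykov et al., 2016; Chakrabortty et al., 2017; Zhang et al., 2022).

For general designs, efficient SIM algorithms are available for monotone links (Kakade et al., 2011; Dai et al., 2021). Alquier and Biau (2013) and Radchenko (2015) allow general links, without a global polynomial-time guarantee. Recent algorithms for non-monotone links assume Gaussian covariates (Damian et al., 2024; Chen et al., 2026; Das et al., 2026). The principle that unlabeled data can leave few candidates for the labels to choose from is due to Castelli and Cover (1995) and Balcan and Blum (2010).

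Our proofs borrow the following tools and ideas.

- We use as black boxes the sum-of-squares moment bounds of Diakonikolas et al. (2024) and the rounding algorithm of Naor et al. (2014).
- Entropy as a measure of progress in a convex relaxation is taken from work such as Brandão and Harrow (2013) and Barak et al. (2014).
- Our normal approximation is in the spirit of Sudakov (1978) and Diaconis and Freedman (1984), with an arbitrary sub-Gaussian vector in place of their uniform direction. Its proof uses stochastic localization (Eldan, 2013).
- Our local step adapts the differencing idea of Yatchew (1997).

### 1.4 Our Contribution

We introduce SLATE, for **S**urrogate-**L**isted **A**nd label-**T**ested **E**stimation. The results below hold for fixed $r$ under the assumptions of Section 3.1.

1. For every well-conditioned sub-Gaussian design, the ambiguity seen in (3) is at most polynomial in $p$. The surrogates alone yield $p^{O(1)}$ candidates, one of which is close to $B$. The exponent does not depend on $s$ (Theorem 1).
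2. With local curvature, the label term in the error is $\sqrt{\log p/n}$. In the SIM with a signal bounded away from zero, the full SASH rate holds once $n\ge C\log p$ (Theorem 2).
3. These label requirements are optimal in order (Theorem 3).

The statistical guarantees need only $N\ge Cs\log p$. The polynomial-time version needs $N\ge Cs^C\log p$.

## 2 Method

### 2.1 Outline of SLATE

> **Algorithm 1.** Split the surrogate sample in half.
>
> **Step I.** Use the first half to build a list $\mathcal L_0$ of rough candidates for $B$.
>
> **Step II.** Use the second half to refine every candidate, giving a list $\mathcal L_1$.
>
> **Step III.** Fit model (1) to the labels over the union of the spans of the members of $\mathcal L_1$.

The surrogate site sends a single message, consisting of fitted matrices. If a bounded number of sites satisfy (2), the largest one already gives the pooled rate.

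### 2.2 Details of the main steps

**Step I.** Identify $U\in\mathbb R^{p\times r}$ of Frobenius norm $\sqrt r$ with the unit vector $u=\operatorname{vec}(U)/\sqrt r\in\mathbb R^d$, where $d=pr$. Put $\bar u=(1,u)$.

A *pseudo-expectation* of even degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $u$ of degree at most $D$ such that
$$
\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}q^2\ge0,\qquad \tilde{\mathbb E}[(\|u\|^2-1)q]=0
$$
whenever the degrees permit. Every probability measure on the sphere defines one. Write $m=\tilde{\mathbb E}u$, $\Sigma=\tilde{\mathbb E}(u-m)(u-m)^\top$, and $\widetilde{\operatorname{Var}}$ for the variance under $\tilde{\mathbb E}$. Call $\tilde{\mathbb E}$ *$\eta$-regular* if
$$
\widetilde{\operatorname{Var}}(\bar u^\top M\bar u)\le\eta\quad\text{whenever }\|M\|_{\rm op}\le1.
$$
Its *entropy* is $-\operatorname{tr}(\rho\log\rho)$, where $\rho=\frac14\tilde{\mathbb E}(\bar u\otimes\bar u)(\bar u\otimes\bar u)^\top$ is positive semidefinite with trace one.

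> **Algorithm 2.** The input is a convex set $\mathcal C$ of pseudo-expectations.
>
> 1. Stop if $\mathcal C$ is empty. Otherwise let $\tilde{\mathbb E}$ maximize the entropy on $\mathcal C$, and record its mean $m$.
> 2. Find $q=\bar u^\top M\bar u$, with $\|M\|_{\rm op}\le1$, whose variance is at least one third of the largest possible.
> 3. If $\widetilde{\operatorname{Var}}(q)>\eta/3$, recurse on $\{\tilde{\mathbb E}'\in\mathcal C:\tilde{\mathbb E}'(q-a)^2\le\eta/6\}$ for each $a$ in a grid of $[-2,2]$ with mesh $\sqrt\eta/3$.
> 4. Otherwise, recurse on $\{\tilde{\mathbb E}'\in\mathcal C:\tilde{\mathbb E}'\|u-m\|^2\ge\operatorname{tr}\Sigma+\delta^2\}$.

Fix a finite set $\Psi$ of polynomials, of degree at most $k_0$, approximating the possible links. For $\psi\in\Psi$ let
$$
R_\psi(U)=\mathbb E\{\psi(U^\top X)^2-2S\psi(U^\top X)\}.
$$
For each $\psi\in\Psi$ and $v\in\epsilon\mathbb Z\cap[-K,1]$, where $K$ is the constant of Section 3.1, run Algorithm 2 on a set $\mathcal C(\psi,v)$. There are two versions.

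- *Relaxed.* Estimate each coefficient of the polynomial $R_\psi$ by a median of means. Let $\mathcal C(\psi,v)$ consist of the pseudo-expectations with $\tilde{\mathbb E}\hat R_\psi\le v$ and $\sum_{|a|\le2k_0}|\tilde{\mathbb E}u^a|\le(2k_0+2)(rs)^{k_0}$.
- *Exhaustive.* Take a fine net of the matrices of norm $\sqrt r$ with at most $s$ nonzero rows. Estimate $R_\psi$ at each net point by a median of means. Let $\mathcal C(\psi,v)$ consist of the probability measures on the net points with $\hat R_\psi\le v$.

The list $\mathcal L_0$ consists of all recorded means, multiplied by $\sqrt r$ and read as matrices.

**Step II.** Let $\delta_1$ be a small constant and $\mathcal H$ a finite set of working links. For each $U_0\in\mathcal L_0$ and $h\in\mathcal H$, iterate from $U_0$ inside the affine space $\mathcal A=\{U:U_0^\top(U-U_0)=0\}$.

Let $U$ be the current iterate and $e$ its nominal error. Put $b=e\delta_1^{-1/3}$. On a fresh batch of $\nu$ observations, with independent $\xi_i$ uniform on $[0,1]^r$, form
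$$
J_i=b\lfloor U^\top X_i/b+\xi_i\rfloor,\qquad Z_i=X_i\nabla h(J_i)^\top,\qquad W_i=S_i-\nabla h(J_i)^\top(U^\top X_i-J_i).
$$
Partition $\mathbb R^r$ into cubes of side $(\delta_1e)^{1/(r+1)}$. Group the observations whose $J_i$ lie in the same cube into blocks of size $L=\lceil1/\delta_1\rceil$, in order of arrival.

Define a block-diagonal orthogonal projection $\Pi$ on $\mathbb R^\nu$. On each complete block it projects onto the polynomials in $J_i$ of degree at most $r$. On leftover observations it is the identity. With $\mathbf Z$ the matrix with rows $\operatorname{vec}(Z_i)$ and $\mathbf W=(W_i)$, set
$$
\hat G=\nu^{-1}\mathbf Z^\top(I-\Pi)\mathbf W.
$$
Let $\tilde G$ be the coordinatewise median of $\hat G$ over several batches. Update by
$$
U\leftarrow\operatorname{Proj}_{\mathcal A}\operatorname{soft}_\lambda(U+\gamma\tilde G),\qquad \lambda=\frac{c_0e}{2\sqrt{rs}},\qquad e\leftarrow(1-c_0)e,\tag{4}
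$$
where $\operatorname{soft}_\lambda$ is entrywise soft thresholding. The final iterates form $\mathcal L_1$.

**Step III.** Let $(\hat\alpha,\hat\beta)$ minimize the empirical logistic loss subject to $\|(\alpha,\beta)\|\le K$ and $\beta\in\bigcup_{U\in\mathcal L_1}\operatorname{span}(U)$.

For $r=1$ we also define a two-stage estimator $\hat\beta^\dagger$. Apply Step III to $\mathcal L_0$ with half of the labels, obtaining $\tilde\beta$. Choose the $U_0\in\mathcal L_0$ nearest to $\tilde\beta/\|\tilde\beta\|$. Then apply Step III, with the remaining labels, to the $|\mathcal H|$ refinements of $U_0$.

### 2.3 Tuning strategy

The method takes $r$, $s$ and the regularity parameters $K,\omega$ as known. The quantities $\delta,\delta_1,\epsilon,\eta,D,\gamma,c_0,\Psi,\mathcal H$ depend only on $(r,K,\omega)$ and the requested accuracy. They are fixed in the proofs, together with the batch sizes.

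## 3 Theoretical Results

### 3.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. A random vector $x$ is *$K$-sub-Gaussian* if $\mathbb E\exp\{(v^\top x)^2/K^2\}\le2$ for every unit vector $v$. We take $p\ge2$ and $K\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(r,K,\omega)$.

**Assumption 1.** In both samples, $X$ is $K$-sub-Gaussian and $\operatorname{Cov}(X)\succeq I/K$. Also $\mathbb ES^4\le K$ and $\|(\alpha_0,\beta_0)\|\le K$.

**Assumption 2.** We have $|f(0)|\le K$, and all partial derivatives of $f$ of orders $1,\dots,r+1$ are bounded by $K$. For a fixed positive function $\omega$, every $R\ge K$, every $\|a\|\le R$ and every unit $v\in\mathbb R^r$,
$$
\max_{|t|,|t'|\le2R}|f(a+tv)-f(a+t'v)|\ge\omega(R).
$$
Let $\mathcal F$ denote this class of links.

**Assumption 3.** For every $V\in\mathbb R^{p\times r}$ with $B^\top V=0$, the surrogate population satisfies
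$$
\mathbb E\operatorname{Var}\{\nabla f(B^\top X)^\top V^\top X\mid B^\top X\}\ge\|V\|^2/K.
$$

**Remark 1.** For $r=1$, the last part of Assumption 2 only asks that $f$ be non-constant. For $r\ge2$ some such condition is needed, since $f$ could otherwise ignore the direction $\beta_0$. For a suitable $\omega$, it holds for any real-analytic link that is constant on no line. An example is a product of logistic functions of linearly independent indices.

For $r=1$, Assumption 3 is the curvature condition in Assumption 5 of Liu et al. Unlike them, we need no anchor covariate, no density for the index, and no smoothness of the conditional moments of $X$.

### 3.2 Convergence Rates

**Theorem 1 (A polynomial list from surrogates alone).** *Suppose that (2) and Assumptions 1 and 2 hold. For every $\delta_0>0$ there are a tuning of Step I and a constant $C=C(r,K,\omega,\delta_0)$ such that $|\mathcal L_0|\le p^C$ and*
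$$
\mathbb P\Big(\min_{U\in\mathcal L_0}\|U-B\|\le\delta_0\Big)\ge1-1/p.
$$
*This holds for the exhaustive version if $N\ge Cs\log p$. It holds for the relaxed version, which runs in time polynomial in $(p,N)$, if $N\ge Cs^C\log p$.*

The theorem allows $s=p$. For comparison, a net of all $s$-sparse directions has $\exp\{\Theta(s\log(ep/s))\}$ points.

**Theorem 2 (Convergence rate of SLATE).** *Suppose that (1), (2) and Assumptions 1–3 hold. Use the exhaustive version with $N\ge Cs\log p$, or the relaxed version with $N\ge Cs^C\log p$. The relaxed version runs in time polynomial in $(p,n,N)$.*

*(i) With probability at least $1-3/p$,*
$$
\|\hat\beta-\beta_0\|\le C\Big(\sqrt{\frac{\log p}{n}}+\sqrt{\frac{s\log p}{N}}\Big).
$$

*(ii) If $r=1$, $\|\beta_0\|\ge1/K$ and $n\ge C\log p$, then for each $z\ge1$, with probability at least $1-3/p-e^{-z}$,*
$$
\|\hat\beta^\dagger-\beta_0\|\le C\Big(\sqrt{\frac zn}+\sqrt{\frac{s\log p}{N}}\Big).
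$$

*(iii) Drop Assumption 3, fix $\delta_0>0$, and let all constants depend also on $\delta_0$. Then Step III applied directly to a suitably tuned $\mathcal L_0$ has error at most $\delta_0+C\sqrt{\log p/n}$, with probability at least $1-2/p$.*

Part (ii) is the $\ell_2$ rate in Theorem 2 of Liu et al. Their label condition $n\gg s\log p$ is replaced by $n\ge C\log p$. The exhaustive version also replaces their condition $s\lesssim N^{1/6}/\log(p\vee N)$ by $s\lesssim N/\log p$. Part (iii) covers discrete designs for which curvature fails.

### 3.3 Comparison with the Minimax Lower Bound

Call an error $t$ *unavoidable* on a class if every estimator has $\mathbb P(\|\hat\beta-\beta_0\|\ge t)\ge1/4$ at some member. The estimator may also see $S$ for the labeled subjects.

**Theorem 3 (Optimality).** *For every $r$ there are $K,\omega,c,p_0$ such that the following hold on the class defined by (1), (2) and Assumptions 1–3, whenever $p\ge p_0$, $r<s\le\sqrt p$ and $n\le N\le\infty$.*

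*(i) The error $c\min\{1,\sqrt{\log p/n}+\sqrt{s\log p/N}\}$ is unavoidable. For $r\ge2$ this remains true under the restriction $\|\beta_0\|\ge1$.*

*(ii) For $r=1$ and $\|\beta_0\|\ge1$, the error $c\min\{1,n^{-1/2}+\sqrt{s\log p/N}\}$ is unavoidable.*

*(iii) Let $r=1$ and $\|\beta_0\|=1$. For an integer $1\le k\le s$, replace $K$ by $kK$. If $n\le ck\log p$, the error $1/2$ is unavoidable.*

With $k=1$, part (iii) shows that the label condition in Theorem 2(ii) is necessary. With $k=s$, it shows that order $s\log p$ labels are needed if the regularity constant may grow linearly in $s$.

**Remark 2.** Joint sub-Gaussianity cannot be replaced by bounded coordinates. Let $H$ be a $p\times p$ Hadamard matrix and $X=\tau He_J$, with $J$ uniform on $\{1,\dots,p\}$ and $\tau$ independent and uniform on $[-1,1]$. Then $\|X\|_\infty\le1$ and $\operatorname{Cov}(X)=I/3$.

Each unit vector $\beta=H\sigma/p$, with $\sigma\in\{\pm1\}^p$, satisfies $\cos(\beta^\top X)=\cos\tau$. Assumption 3 holds because $\operatorname{Var}(v^\top X\mid\beta^\top X)=\tau^2\|v\|^2$ for $v\perp\beta$. With $S=\cos\tau$ and $s=p$, Fano's inequality shows that order $p$ labels are needed.

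## 4 Conclusion and Discussion

Under sub-Gaussian designs and fixed regularity, an index-structured surrogate removes the factor $s$ from the label requirement. It does so even when its link is non-monotone, it depends on nuisance indices, and it fails to identify the direction. The labels are needed only to choose among polynomially many explanations of the surrogate and to fit $r+1$ coefficients.

SLATE establishes what is possible, and we do not propose it for routine use. Its constants come partly from compactness arguments, its semidefinite programs have high degree, and we report no experiments. We do not treat a growing number of sites or claim a formal privacy guarantee. We also do not prove that the condition $N\ge Cs^C\log p$ is needed for polynomial time. The statistical-query lower bound of Chen et al. (2026) for sparse Gaussian SIMs suggests that some link-dependent exponent is unavoidable.

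## Appendix A. Proof of the Main Theorems

### A.1 Proof Outline

The following lemmas are stated and proved in Appendix B.

- **S1.** Under a regular pseudo-expectation, $U^\top X$ has nearly Gaussian moments for a typical $X$ (Lemma 1).
- **S2.** A link that is constant on no line cannot be constant under a Gaussian law with nonzero covariance. So a regular pseudo-expectation that fits the surrogate is concentrated (Lemma 2).
- **S3.** Each branching in Algorithm 2 lowers the entropy by a constant. So the recursion has depth $O(\log p)$ (Lemma 3).
- **S4.** Step II turns a small constant error into $\sqrt{s\log p/N}$ (Lemma 4).
- **S5.** The labels pay only for the logarithm of the list size (Lemma 5).

We use a standard fact about medians. If each of $\ell$ independent estimates is within $t$ of a target with probability at least $3/4$, then their median is within $t$ with probability at least $1-e^{-\ell/8}$.

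### A.2 Proof of Theorem 1

Put $\delta=\delta_0/(4\sqrt r)$ and take $\epsilon\le1/5$ and $R$ from Lemma 2. Define
$$
L_\psi(U)=\mathbb E\{\psi(U^\top X)-\mu(X)\}^2=R_\psi(U)+\mathbb E\mu(X)^2.
$$

*Choice of $\Psi$.* Let $a=1/(2rK^2)$. Consider the continuous functions with $\varphi(t)e^{-a\|t\|^2}\to0$ at infinity, under the weighted supremum norm. Polynomials are dense in this space, by the classical weighted approximation theorem. The class $\mathcal F$ is relatively compact in it, by Arzelà–Ascoli. Jensen's inequality gives $\mathbb E\exp(2a\|B^\top X\|^2)\le2$.

Hence there is a finite set $\Psi$, depending only on the constants, such that for every $f\in\mathcal F$ some $\psi\in\Psi$ satisfies
$$
\sup_{\|t\|\le4R}|\psi(t)-f(t)|\le\epsilon,\qquad L_\psi(B)\le\epsilon.
$$
Choose $\eta$ and $D$ so that Lemma 2 applies to all such members of $\Psi$. Fix the $\psi$ that corresponds to the true link.

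*Estimation of the risk.* In the relaxed version, $R_\psi$ has at most $p^C$ coefficients, each the mean of a variable with bounded variance. With probability at least $1-1/p$, all are estimated within $C\sqrt{\log p/N}$. The $\ell_1$ constraint then gives
$$
|\tilde{\mathbb E}(\hat R_\psi-R_\psi)|\le Cs^{k_0}\sqrt{\log p/N}\le\epsilon.
$$
The point mass at $B'=B$ satisfies that constraint, since its vector $u$ has $\|u\|_1\le\sqrt{rs}$.

In the exhaustive version, note that $L_\psi$ is $C$-Lipschitz on the sphere. So a net of constant mesh and size $e^{Cs\log p}$ contains a point $B'$ with $\|B'-B\|\le\delta_0/2$ and $L_\psi(B')\le2\epsilon$. If $N\ge Cs\log p$, then $|\hat R_\psi-R_\psi|\le\epsilon$ on the net with probability at least $1-1/p$.

In either version choose the grid value $v$ with $v+\mathbb E\mu^2\in[4\epsilon,5\epsilon]$. Then $\mathcal C(\psi,v)$ contains the point mass at $B'$, and all its members satisfy $\tilde{\mathbb E}L_\psi\le6\epsilon$.

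*Covering.* Let $u'$ be the unit vector corresponding to $B'$. Suppose that $\|u'-m\|>2\delta$ for every recorded mean $m$, and consider a node containing the point mass at $u'$.

If line 3 applies, some grid point has $(q(u')-a)^2\le\eta/9$, so a child contains $u'$. If line 4 applies, then $\tilde{\mathbb E}$ is $\eta$-regular. Lemma 2 gives $\operatorname{tr}\Sigma\le\delta^2$, so the child again contains $u'$.

This produces an infinite path, contradicting Lemma 3. Thus some member of $\mathcal L_0$ is within $2\sqrt r\,\delta=\delta_0/2$ of $B'$. Lemma 3 also gives $|\mathcal L_0|\le p^C$.

*Running time.* Naor et al. (2014, Theorem 1 and Remark 2) give a polynomial-time algorithm that maximizes any bilinear form over pairs of orthogonal matrices within a factor $3$. Apply it to the pseudo-covariance of $\bar u^\top M\bar u$ and $\bar u^\top M'\bar u$. The convex hull of the orthogonal group is the operator-norm ball. So, by Cauchy–Schwarz, one of the two output matrices serves in line 2.

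In the relaxed version, line 1 is a convex program of size $p^C$, and Lemma 3 needs its value only to a small constant accuracy. Along the path above, $u'$ satisfies every added constraint with constant slack. Mixing its point mass with weight $p^{-C}$ of any pseudo-expectation therefore preserves feasibility. These sets thus contain balls of radius $p^{-C}$ in the affine hull of all pseudo-expectations, and the ellipsoid method applies. Nodes without such a ball may be discarded. ∎

### A.3 Proof of Theorem 2

Take $\delta_1$ and $\mathcal H$ from Lemma 4, and run Step I with $\delta_0\le\delta_1/3$.

(i) By Theorem 1 and Lemma 4, with probability at least $1-2/p$ some $U\in\mathcal L_1$ has
$$
\operatorname{dist}(\beta_0,\operatorname{span}U)\le C\sqrt{s\log p/N}.
$$
Only one refinement has to succeed, so no union bound over the list is needed. Apply Lemma 5 with $|\mathcal L_1|\le p^C$ and $z=1+\log p$.

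(ii) The class $\mathcal F$ is invariant under reflection, so we may take $B=\beta_0/\|\beta_0\|$. By Theorem 1 and Lemma 5, with probability at least $1-2/p$,
$$
\|\tilde\beta-\beta_0\|\le C'\delta_0+C\sqrt{\log p/n},
$$
where $C'$ does not depend on $\delta_0$. Take $\delta_0$ small and $n\ge C\log p$. Then $\tilde\beta/\|\tilde\beta\|$ is within $\delta_1/3$ of $B$, and the chosen $U_0$ is within $\delta_1$ of $B$.

This $U_0$ is independent of the data used in Step II, so Lemma 4 applies to it. Finally apply Lemma 5 to its $|\mathcal H|\le C$ refinements.

(iii) Combine Lemma 5 with Theorem 1, run at a sufficiently small constant multiple of $\delta_0$.

Step II takes polynomial time. Step III consists of $p^C$ convex problems in at most $r+1$ variables, and solving each to accuracy $1/n$ suffices. ∎

### A.4 Proof of Theorem 3

Under a common covariate law, the Kullback–Leibler divergence for one label between $\beta$ and $\beta'$ is at most $\frac18\mathbb E\{(\beta-\beta')^\top X\}^2$. Take $\alpha_0=0$ throughout. Let
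$$
f_0(t)=(1+t_1^2+\dots+t_{r-1}^2)^{1/2}+\cos(2\pi t_r).
$$
This function is analytic, has bounded derivatives, and is constant on no line. By compactness it satisfies Assumption 2 for some $\omega$.

*The label term.* Let $X_1,\dots,X_{r-1}$ be independent standard normal variables, and generate $X_r,\dots,X_p$ independently of them by (3). For $j\ge r$ let $B_j=(e_1,\dots,e_{r-1},e_j)$. The variable $S=f_0(B_j^\top X)$ does not depend on $j$.

The vector $B_j^\top X$ determines $\tau$. Given this vector, the remaining coordinates are independent with variance $\tau(1-\tau)$. The matrix $\mathbb E\{\tau(1-\tau)\nabla f_0\nabla f_0^\top\}$ is diagonal with positive entries, so Assumption 3 holds.

Take $\beta_j=\varepsilon e_j$ if $r=1$, and $\beta_j=e_1+\varepsilon e_j$ if $r\ge2$. The law of $(S,X)$ is the same for all $j$, and the pairwise divergences are at most $Cn\varepsilon^2$. With $\varepsilon^2=c\min\{1,\log p/n\}$, Fano's inequality makes the error $\varepsilon/2$ unavoidable.

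*The surrogate term.* Let $X\sim N(0,I)$ and $S=f_0(B^\top X)+N(0,1)$, where
$$
B=(e_1,\dots,e_{r-1},\beta),\qquad \beta=(1-\varepsilon^2)^{1/2}e_r+\varepsilon v.
$$
Here $v$ ranges over $e^{cs\log p}$ unit vectors that are $(s-r)$-sparse, supported beyond coordinate $r$, and at mutual distance at least $1$. Such a family exists by the Gilbert–Varshamov bound.

Assumption 3 holds because $\mathbb E\nabla f_0\nabla f_0^\top$ is positive definite. The pairwise divergences are at most $C(N+n)\varepsilon^2$. Apply Fano's inequality with $\varepsilon^2=c\min\{1,s\log p/N\}$. The two constructions prove (i).

For (ii), combine the second construction with Le Cam's two-point bound for $\beta=e_1$ and $\beta=(1+cn^{-1/2})e_1$. These two models have the same law of $(S,X)$.

For (iii), use the design (3), the link $f(t)=\cos(2\pi\sqrt k\,t)$, and $\beta_A=k^{-1/2}\sum_{j\in A}e_j$ with $|A|=k$. Then $S=f(\beta_A^\top X)=\cos(2\pi k\tau)$ for every $A$, and $|f'|,|f''|\le4\pi^2k$.

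For $v\perp\beta_A$, exchangeability gives $\mathbb E(v^\top X\mid\tau,\beta_A^\top X)=0$. So the left side of Assumption 3 equals
$$
4\pi^2k\,\mathbb E\{\sin^2(2\pi k\tau)\,\tau(1-\tau)\}\|v\|^2\ge c\|v\|^2.
$$
Choose $e^{ck\log p}$ sets $A$ with pairwise intersections of size at most $k/2$, and apply Fano's inequality. ∎

## Appendix B. Auxiliary Proofs

### B.1 Normal approximation

Let $\tilde{\mathbb E}$ be $\eta$-regular and put $w=u-m$. We have $w=(-m,I)\bar u$ with $\|m\|\le1$, and linear forms in $u$ are quadratic forms in $\bar u$. Therefore
$$
\operatorname{tr}\Sigma\le1,\qquad\|\Sigma\|_{\rm op}\le\eta,\qquad\widetilde{\operatorname{Var}}(w^\top Mw)\le4\eta\|M\|_{\rm op}^2.\tag{5}
$$
Define joint cumulants $\kappa(\cdot)$ under $\tilde{\mathbb E}$ by the moment–cumulant formula. Let $\kappa_k(x_1,\dots,x_k)=\kappa(w^\top x_1,\dots,w^\top x_k)$, a symmetric multilinear form.

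**Lemma 1.** *For $k\ge3$, $K\ge1$ and $\zeta>0$ there are $\eta>0$ and $D$, independent of $d$, with the following property. Every $\eta$-regular pseudo-expectation of degree at least $D$ and every $K$-sub-Gaussian $x\in\mathbb R^d$ satisfy $\mathbb E|\kappa_k(x,\dots,x)|\le\zeta$.*

*Proof.* Constants depend on $(k,K)$. We take $D$ large enough for the bounded degrees that occur. For a polynomial $q$ with random coefficients and a power of two $j\ge2$, put $|q|_j=(\mathbb E\tilde{\mathbb E}q^j)^{1/j}$. We use three facts.

(F1) Repeated Cauchy–Schwarz for $\tilde{\mathbb E}$, followed by Hölder for $\mathbb E$, gives
$$
\mathbb E|\kappa(q_1,\dots,q_k)|\le C\prod_i|q_i|_{j_i}\qquad\text{if }\sum_i1/j_i\le1.
$$

(F2) For a $K$-sub-Gaussian $x$ and even $j$, the polynomial $(C_0K\sqrt j)^j\|v\|^j-\mathbb E(v^\top x)^j$ is a sum of squares, with $C_0$ universal. This is Theorem 1.6 of Diakonikolas et al. (2024), applied to $x$ times an independent random sign. Hence $|w^\top x|_j\le C_jK$. For a fixed orthogonal projection $\Pi$, (5) also gives
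$$
|w^\top\Pi x|_4^4\le C\tilde{\mathbb E}\|\Pi w\|^4\le C\{(\operatorname{tr}\Pi\Sigma)^2+4\eta\}.
$$

(F3) Let $x$ be $C$-sub-Gaussian and let $\theta$ be any observation. Write $\mathsf K(\theta)$ for the divergence of the posterior of $x$ from its prior. Then every $\theta$-measurable orthogonal projection $\Pi$ satisfies
$$
\mathbb E(\|\Pi x\|^2\mid\theta)\le C\{\mathsf K(\theta)+\operatorname{rank}\Pi\}.
$$
Indeed, for fixed $\Pi$, small $c$ and an independent standard Gaussian $G$, we have $\mathbb Ee^{c\|\Pi x\|^2}=\mathbb E\cosh(\sqrt{2c}\,G^\top\Pi x)\le e^{\operatorname{rank}\Pi}$. Now apply the Donsker–Varadhan inequality for each value of $\theta$.

*Step 1: reduction.* Order an eigenbasis of $\Sigma$ by decreasing eigenvalue, and let $P$ project onto an initial segment. Let $x_1,\dots,x_k$ be arbitrarily coupled $K$-sub-Gaussian vectors with $Px_l=x_l$ for $l\le k-2$ and $Px_k=0$. We claim that, for $t\in(0,1]$ and $R\ge C$,
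$$
|\mathbb E\kappa_k(x_1,\dots,x_k)|\le C\sqrt{t+\eta}+C_t(R^2\sqrt\eta+R^{-1/2}).\tag{6}
$$

Assume (6) for now, and let $\eta\le\sigma^2\le1$. Cut the eigenbasis into at most $2/\sigma$ consecutive blocks, with projections $\Pi_i$ satisfying $\operatorname{tr}\Pi_i\Sigma\le2\sigma$. Put $P_i=\sum_{i'<i}\Pi_{i'}$. By telescoping,
$$
\kappa_k(x,\dots,x)=\sum_i\sum_{j=1}^k\binom kj\kappa_k(\underbrace{P_ix,\dots,P_ix}_{k-j},\underbrace{\Pi_ix,\dots,\Pi_ix}_{j}).
$$
Multiply by the sign of the left side, absorb this sign into the first argument, and take expectations.

A term with $j\ge3$ is at most $C\sigma^{3/2}$, by (F1) and (F2) with exponent $4$ on three copies of $\Pi_ix$. These terms total at most $C\sqrt\sigma$. Each term with $j\le2$ is bounded by (6). Choosing $\sigma$, $t$, $R$ and $\eta$, in this order, proves the lemma.

It remains to prove (6). Let $\lambda\le\eta$ be the smallest eigenvalue of $\Sigma$ on the range of $P$. If $P=0$ or $\lambda=0$, the left side vanishes, so assume $\lambda>0$.

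*Step 2: a weak observation.* Stack $\mathbf x=(x_1,\dots,x_k)$. Put $Q=\Sigma/\lambda$, $\boldsymbol\Sigma=I_k\otimes\Sigma$ and $\mathbf Q=I_k\otimes Q$. With an independent standard Gaussian $G$, let
$$
\theta=\tau\mathbf Q^{1/2}\mathbf x+\sqrt\tau\,G,\qquad a=\mathbb E(\mathbf x\mid\theta),\qquad\Gamma=\operatorname{Cov}(\mathbf x\mid\theta).
$$
Denote their blocks by $\theta_l$, $a_l$ and $\Gamma_{lj}$. The standard identities for a Gaussian observation are
$$
\partial a/\partial\theta=\Gamma\mathbf Q^{1/2},\qquad \frac{d}{d\tau}\mathbb E\Gamma=-\mathbb E(\Gamma\mathbf Q\Gamma).
$$
Since $\operatorname{tr}\{\boldsymbol\Sigma\operatorname{Cov}(\mathbf x)\}\le C$, we can fix $\tau\in[t,2t]$ with
$$
\mathbb E\operatorname{tr}(\boldsymbol\Sigma\Gamma\mathbf Q\Gamma)\le C/t.\tag{7}
$$
The mutual information satisfies
$$
\mathbb E\mathsf K(\theta)\le\tfrac\tau2\mathbb E\,\mathbf x^\top\mathbf Q\mathbf x\le Ct/\lambda.\tag{8}
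$$

*Step 3: an exact expansion.* For $l\le k-2$ put
$$
y_l=\tau^{-1}Q^{-1/2}P\theta_l=x_l+\tau^{-1/2}Q^{-1/2}PG_l.
$$
It is $\theta$-measurable, and it is $C/\sqrt t$-sub-Gaussian because $Q\succeq P$. By Jensen's inequality, each $a_l$ is $K$-sub-Gaussian. For $0\le l\le k-2$ let
$$
F_l=\mathbb E\kappa_k(y_1,\dots,y_l,a_{l+1},\dots,a_k).
$$
Write $\kappa_k(M;v_1,\dots,v_{k-2})$ for the form with two of its slots contracted against a matrix $M$. A *covariance term* is an expression $\mathbb E\kappa_k(\Gamma_{lj};v_1,\dots,v_{k-2})$ in which every $v_i$ is one of the $y$'s or $a$'s.

The noises $y_l-x_l$ are independent and centered, so replacing $x_l$ by $y_l$ for $l\le k-2$ leaves $\mathbb E\kappa_k(x_1,\dots,x_k)$ unchanged. Conditioning on $\theta$ then shows that this expectation equals $F_{k-2}$ plus one covariance term.

Next, conditioning on $\theta$ also gives
$$
F_l-F_{l-1}=\mathbb E\kappa_k(y_1,\dots,y_{l-1},\,y_l-x_l,\,a_{l+1},\dots,a_k).
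$$
Integrate by parts in $G_l$, using $\partial a_j/\partial G_l=\sqrt\tau\,\Gamma_{jl}Q^{1/2}$ and $P\Gamma_{lj}=\Gamma_{lj}$. This gives one covariance term for each $j>l$. Hence $\mathbb E\kappa_k(x_1,\dots,x_k)$ equals $F_0$ plus at most $k^2$ covariance terms.

*Step 4: the term $F_0$.* Fact (F3), with the projection onto the line through $a$, gives $\|a\|^2\le C\{\mathsf K(\theta)+1\}$. Since $Pa_k=0$, (8) yields
$$
|w^\top a_k|_2^2=\mathbb E\,a_k^\top\Sigma a_k\le\lambda\mathbb E\|a\|^2\le C(t+\eta).
$$
By (F1) and (F2), $|F_0|\le C\sqrt{t+\eta}$, with $C$ independent of $t$.

*Step 5: truncating $\Gamma$.* Let $P'$ be the spectral projection of $\mathbf Q$ on $[1/R,\infty)$, and let $P''=I-P'$. Put $\bar\Gamma=P'\Gamma P'+P''\Gamma P''$, so that $\Gamma\preceq2\bar\Gamma$. Let $\Lambda$ be the spectral projection of $\bar\Gamma$ on $(R^2,\infty)$. It splits as $\Lambda'+\Lambda''$ along $P'$ and $P''$.

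Since $P'\preceq R\mathbf Q$ and $P'$ commutes with $\boldsymbol\Sigma$,
$$
\operatorname{tr}(\boldsymbol\Sigma\bar\Gamma\Lambda')\le R^{-2}\operatorname{tr}\{\boldsymbol\Sigma(P'\Gamma P')^2\}\le R^{-1}\operatorname{tr}(\boldsymbol\Sigma\Gamma\mathbf Q\Gamma).
$$
For the other part, $\operatorname{tr}(\bar\Gamma\Lambda'')=\operatorname{tr}(\Gamma\Lambda'')\ge R^2\operatorname{rank}\Lambda''$. So (F3) gives $\operatorname{tr}(\bar\Gamma\Lambda'')\le C\mathsf K(\theta)$ once $R\ge C$. Also $\boldsymbol\Sigma P''\preceq(\lambda/R)I$. Together with (7) and (8), this gives
$$
\mathbb E\operatorname{tr}(\boldsymbol\Sigma\bar\Gamma\Lambda)\le C/(Rt).\tag{9}
$$

Let $q$ be a polynomial with $\theta$-measurable coefficients and $\tilde{\mathbb E}q=0$. Let $w_l$ denote $w$ placed in block $l$, and put $\Lambda^c=I-\Lambda$. Then
$$
w^\top\Gamma_{lj}w=w_l^\top\Lambda^c\Gamma\Lambda^cw_j+w_l^\top\Lambda\Gamma w_j+w_l^\top\Lambda^c\Gamma\Lambda w_j.
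$$
Multiply by $q$ and apply $\mathbb E\tilde{\mathbb E}$. The first matrix has operator norm at most $2R^2$, so by (5) it contributes at most $CR^2\sqrt\eta\,|q|_2$.

For the other two, factor $\Gamma=\Gamma^{1/2}\Gamma^{1/2}$ and apply Cauchy–Schwarz. Use $\Lambda\Gamma\Lambda\preceq2\bar\Gamma\Lambda$ on one factor, and $\Gamma\preceq2\bar\Gamma$ or $\Lambda^c\Gamma\Lambda^c\preceq2\bar\Gamma$ on the other. Each contribution is at most
$$
2\{\mathbb E\operatorname{tr}(\boldsymbol\Sigma\bar\Gamma\Lambda)\}^{1/2}\max_i\{\mathbb E\tilde{\mathbb E}(q^2w_i^\top\bar\Gamma w_i)\}^{1/2}.
$$
We have $\bar\Gamma\preceq\mathbb E(P'\mathbf x\mathbf x^\top P'+P''\mathbf x\mathbf x^\top P''\mid\theta)$, so (F2) bounds the last factor by $C|q|_4$. By (9),
$$
|\mathbb E\tilde{\mathbb E}(q\,w^\top\Gamma_{lj}w)|\le C\{R^2\sqrt\eta+(Rt)^{-1/2}\}|q|_4.\tag{10}
$$

*Step 6: the covariance terms.* Put $\ell_i=w^\top v_i$ for $i\in\mathcal I=\{1,\dots,k-2\}$. For each $A\subset\mathcal I$, the moment–cumulant formula gives a polynomial $q_A$ such that $\kappa(\varphi,(\ell_i)_{i\in A})=\tilde{\mathbb E}(\varphi q_A)$ for all $\varphi$.

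This $q_A$ is a fixed linear combination of products of the $\ell_i$ and their pseudo-moments. So $|q_A|_4\le C_t$ by (F2). Taking $\varphi=1$ shows that $\tilde{\mathbb E}q_{\mathcal I}=0$, because $\mathcal I$ is nonempty.

The formula for the cumulant of a product gives
$$
\kappa_k(\Gamma_{lj};v_1,\dots,v_{k-2})=\tilde{\mathbb E}(q_{\mathcal I}\,w^\top\Gamma_{lj}w)-\sum_{A\subset\mathcal I}b_A^\top\Gamma_{lj}b_{\mathcal I\setminus A},\qquad b_A=\tilde{\mathbb E}(wq_A).
$$
The expectation of the first term is bounded by (10). By Cauchy–Schwarz, $b_A=\Sigma^{1/2}z_A$ with $\|z_A\|^2\le\tilde{\mathbb E}q_A^2$. By (7), $\mathbb E\|\Sigma^{1/2}\Gamma_{lj}\Sigma^{1/2}\|^2\le C\lambda/t$. So the sum has expected absolute value at most $C_t\sqrt\eta$. This proves (6). ∎

### B.2 Regular fits are concentrated

**Lemma 2.** *Under Assumption 1, for each $\delta>0$ there are $\epsilon>0$ and $R$, depending only on $(r,K,\omega,\delta)$, with the following property. Let $\psi$ be a polynomial within $\epsilon$ of some $f\in\mathcal F$ on the ball of radius $4R$. Then there are $\eta$ and $D$, depending additionally only on $\psi$, such that every $\eta$-regular pseudo-expectation of degree at least $D$ with $\tilde{\mathbb E}L_\psi\le6\epsilon$ has $\operatorname{tr}\Sigma\le\delta^2$. Any smaller $\epsilon$ also works.*

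*Proof.* Suppose that $\operatorname{tr}\Sigma>\delta^2$. For fixed $X$, let $a_X$ and $\Omega_X$ be the mean and covariance of $U^\top X\in\mathbb R^r$ under $\tilde{\mathbb E}$.

We have $\operatorname{tr}\Omega_X=X^\top AX$, where $A\succeq0$ and $\operatorname{tr}A=r\operatorname{tr}\Sigma$. This variable has mean at least $\operatorname{tr}A/K$ and $L_2$ norm at most $C\operatorname{tr}A$. By the Paley–Zygmund and Markov inequalities, there are $c_1>0$ and $R\ge K$, depending only on $(r,K,\delta)$, such that with probability at least $c_1$,
$$
\|a_X\|\le R,\qquad 1/R\le\operatorname{tr}\Omega_X\le R.\tag{11}
$$

Let $\chi:\mathbb R^r\to[0,1]$ be continuous, equal to $1$ on the ball of radius $3R$, and zero outside the ball of radius $4R$. For independent $T,T'\sim N(a,\Omega)$, put
$$
\Phi(\varphi,a,\Omega)=\tfrac12\mathbb E[\{\varphi(T)-\varphi(T')\}^2\chi(T)\chi(T')].
$$
Let $\varphi$ range over the closure of $\mathcal F$ under locally uniform convergence, and let $(a,\Omega)$ satisfy (11). This parameter set is compact, and $\Phi$ is continuous on it.

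The support of $N(a,\Omega)$ contains a line through $a$, so the oscillation condition in Assumption 2 makes $\Phi$ positive. Hence $\Phi\ge c_2>0$ on this set. For small $\epsilon$, on the event (11),
$$
\operatorname{Var}_{N(a_X,\Omega_X)}(\psi)\ge\Phi(\psi,a_X,\Omega_X)\ge(\sqrt{c_2}-2\epsilon)^2\ge c_2/2.
$$

On the other hand, $\widetilde{\operatorname{Var}}\,\psi(U^\top X)$ is a fixed polynomial in the joint cumulants of $U^\top X$. Setting the cumulants of order at least three to zero turns it into $\operatorname{Var}_{N(a_X,\Omega_X)}(\psi)$.

Those cumulants are small in $L_1$, by Lemma 1 applied to the vectors $\operatorname{vec}(Xv^\top)$, $v\in\mathbb R^r$, and polarization. All the cumulants have bounded moments of the required orders, by (F2). So, by Cauchy–Schwarz, the two variances differ by at most $\epsilon$ in $L_1$ for small $\eta$ and large $D$.

Finally, $\mathbb E\widetilde{\operatorname{Var}}\,\psi(U^\top X)\le\tilde{\mathbb E}L_\psi\le6\epsilon$. Therefore $c_1c_2/2\le7\epsilon$, which is false for small $\epsilon$. ∎

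### B.3 Size of the recursion

**Lemma 3.** *Algorithm 2 has depth at most $C\log(d+1)$ and at most $(d+1)^C$ nodes, where $C=C(\eta,\delta)$. This remains true if the entropy is maximized only to a small constant accuracy.*

*Proof.* Since $\|\bar u\|^2=2$, both $(q-a)^2$ and $\|u-m\|^2$ are products of two quadratic forms in $\bar u$ whose matrices have operator norm at most $2$. Their pseudo-expectations therefore have the form $\operatorname{tr}(W\rho)$ with $\|W\|_{\rm op}\le16$.

On one of these tests, every member of a child differs from the parent's maximizer by at least $\min(\eta/6,\delta^2)$. So the corresponding matrices $\rho'$ and $\rho$ are at trace distance at least $c=\min(\eta/6,\delta^2)/16$.

Write $\mathsf H$ for the entropy and $\mathsf H^*$ for its maximum on the parent. The midpoint of $\rho$ and $\rho'$ comes from a member of the parent. The quantum Pinsker inequality gives
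$$
\mathsf H^*\ge\mathsf H\Big(\frac{\rho+\rho'}2\Big)\ge\frac{\mathsf H(\rho)+\mathsf H(\rho')}2+\frac{c^2}8.
$$
If $\mathsf H(\rho)\ge\mathsf H^*-c^2/8$, it follows that $\mathsf H(\rho')\le\mathsf H^*-c^2/8$. The entropy lies in $[0,2\log(d+1)]$, and each node has a bounded number of children. ∎

### B.4 Local refinement

**Lemma 4.** *Under Assumptions 1–3 there are $\delta_1>0$, a finite set $\mathcal H\subset\mathcal F$ and a tuning of Step II with the following property. If $U_0$ is fixed and $\|U_0-B\|\le\delta_1$, then for some $h\in\mathcal H$ the output $\hat U$ satisfies $\operatorname{dist}(\beta_0,\operatorname{span}\hat U)\le C\sqrt{s\log p/N}$ with probability at least $1-1/p$.*

*Proof.* Write $\delta=\delta_1$. In this proof $C$ does not depend on $\delta$, while $C_\delta$ may. By Arzelà–Ascoli, choose $\mathcal H$ so that some $h\in\mathcal H$ has $\|\nabla h-\nabla f\|\le\delta$ on the ball of radius $1/\delta$.

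Let $A=(U_0^\top B)^{-1}U_0^\top U_0$ and $B_*=BA$. Then $\|A-I\|\le C\delta$ and $B_*\in\mathcal A$. The matrix $B_*$ has the same span and the same nonzero rows as $B$. Put $T=B_*^\top X$ and $f_*(t)=f(A^{-\top}t)$, so that $\mu(X)=f_*(T)$.

Start with $e_0=C\delta\ge\|U_0-B_*\|$. Consider one update from $U\in\mathcal A$, and suppose that $\Delta=B_*-U$ satisfies $\|\Delta\|\le e\le e_0$.

*The mean of $\hat G$.* We have $\|T-J\|_{L_4}\le Cb$. Both $\nabla h(J)$ and $\nabla f_*(J)$ are within $C(\delta+b)$ of $\nabla f(B^\top X)$ in $L_4$. Taylor expansion at $J$ gives
$$
\mathbb E(W\mid X,\xi)=f_*(J)+\langle Z,\Delta\rangle+\varrho,\qquad\|\varrho\|_{L_2}\le C(\delta+b)b\le C\delta^{1/3}e.
$$
On each cube, $f_*$ is within $C\delta e$ of a polynomial of degree $r$, which $I-\Pi$ annihilates. Also $\mathbb E\langle V,Z\rangle^2\le C\|V\|^2$ for every $V$. By Cauchy–Schwarz,
$$
\|\mathbb E\hat G-H\Delta\|\le C\delta^{1/3}e,\qquad H=\nu^{-1}\mathbb E\,\mathbf Z^\top(I-\Pi)\mathbf Z,\qquad0\preceq H\preceq CI.\tag{12}
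$$

*Curvature.* At most $C_\delta/e$ cubes meet the ball of radius $1/\delta$. Each has fewer than $L$ leftover observations, and each complete block contributes rank at most $C$ to $\Pi$. If $\nu e$ exceeds a large constant depending on $\delta$, then
$$
\nu^{-1}\mathbb E\operatorname{tr}\Pi\le C/L+\mathbb P(\|J\|>1/\delta)+LC_\delta/(\nu e)\le C\delta.
$$
Let $\|V\|=1$ and $U_0^\top V=0$, and put $\zeta=\langle V,Z\rangle$. Given all the $J_i$, the projection $\Pi$ is fixed and the observations are independent. Therefore
$$
\langle V,HV\rangle\ge\nu^{-1}\sum_i\mathbb E\{(1-\Pi_{ii})\operatorname{Var}(\zeta_i\mid J_i)\}\ge\mathbb E\operatorname{Var}(\zeta\mid J)-C\sqrt\delta.
$$

Let $J_0=b\lfloor T/b+\xi\rfloor$. Since $\xi$ is uniform, $\mathbb P(J\ne J_0)\le Ce/b=C\delta^{1/3}$. Let $\varphi(J)$ be $\mathbb E(\zeta\mid J)$ truncated at $\pm\delta^{-1/12}$, with $\varphi=0$ off the support of $J$. As $\mathbb E\zeta^4\le C$, we obtain
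$$
\|\mathbb E(\zeta\mid J)-\varphi(J_0)\|_{L_2}\le C\delta^{1/12}.
$$

Put $V_\perp=(I-BB^\top)V$. Then $\|V-V_\perp\|=\|(B-U_0)^\top V\|\le\delta$. So $\zeta$ is within $C(\delta+b)$ of $\zeta_0=\nabla f(B^\top X)^\top V_\perp^\top X$ in $L_2$.

The variable $\varphi(J_0)$ is a function of $B^\top X$ and of the independent $\xi$. Assumption 3 thus gives $\|\zeta_0-\varphi(J_0)\|_{L_2}^2\ge(1-\delta)^2/K$. For small $\delta$ these bounds yield
$$
\langle V,HV\rangle\ge1/(2K).\tag{13}
$$

*Fluctuations.* Fix a coordinate $z$ of $Z$, and condition on the cube of every observation. The complete blocks are then independent. The squared contribution of a block to $\nu\hat G$ is at most $L\sum(z_i^4+W_i^4)$, summed over the block. So the expected conditional variance is at most $CL\nu$.

The conditional mean equals $\sum_Q\lfloor\nu_Q/L\rfloor c_Q$. Here $\nu_Q$ is the number of observations in the cube $Q$, and $|c_Q|\le L\,\mathbb E(z^2+W^2\mid J\in Q)$. Moving one observation from $Q$ to $Q'$ changes this sum by at most $|c_Q|+|c_{Q'}|$. By the Efron–Stein inequality, its variance is at most $CL^2\nu$.

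Thus every coordinate of $\hat G$ has variance at most $C_\delta/\nu$.

*Contraction.* Choose a constant $\gamma$ with $\gamma H\preceq I$. Then $\|(I-\gamma H)\Delta\|^2\le\|\Delta\|^2-\gamma\langle\Delta,H\Delta\rangle$. By (12) and (13), for suitable $c_0>0$ and small $\delta$,
$$
\|U+\gamma\mathbb E\hat G-B_*\|\le(1-2c_0)e.
$$
Use $\ell$ batches of size $\nu=\lceil C_\delta s/e^2\rceil$. Then $\gamma\|\tilde G-\mathbb E\hat G\|_\infty\le\lambda$ with probability at least $1-pr\exp(-\ell/8)$.

On this event, consider the thresholded matrix in (4). Off the support of $B_*$, each entry is no larger in absolute value than that of $U+\gamma\mathbb E\hat G$. On the support, which has at most $rs$ entries, it differs from $U+\gamma\mathbb E\hat G$ by at most $2\lambda$ per entry. Projection onto $\mathcal A$ does not increase the distance to $B_*$. So the new error is at most
$$
(1-2c_0)e+2\lambda\sqrt{rs}=(1-c_0)e.
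$$

*Iteration.* Run rounds $j=0,\dots,j_*-1$, with $e_j=(1-c_0)^je_0$ and $\ell_j=\lceil8\{\log(p^2r)+j_*-j\}\rceil$. The failure probabilities sum to at most $1/p$. The sample sizes sum to at most $C_\delta s\log p/e_{j_*}^2$.

Take $j_*\ge0$ as large as the available sample permits. Then $e_{j_*}\le C_\delta\sqrt{s\log p/N}$. Since $\beta_0=B_*a$ with $\|a\|\le2K$, the lemma follows. ∎

### B.5 Selection with the labels

**Lemma 5.** *Suppose that (1) and Assumption 1 hold. Let $\mathcal V$ be a fixed finite family of subspaces of dimension at most $r$, one of which is within distance $e$ of $\beta_0$. For $z\ge1$, the estimator of Step III over $\mathcal V$ satisfies*
$$
\|\hat\beta-\beta_0\|\le C\Big(e+\sqrt{\frac{z+\log|\mathcal V|}{n}}\Big)
$$
*with probability at least $1-\exp(-z)$, where $C=C(r,K)$.*

*Proof.* Put $t^2=(z+\log|\mathcal V|)/n$. We may assume that $t$ is below a small constant, since the error is always at most $2K$. Let $\vartheta_0=(\alpha_0,\beta_0)$. The vector $(1,X)$ is $C$-sub-Gaussian, and its second-moment matrix is at least $cI$.

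For $V\in\mathcal V$, let $\bar V$ be the span of $\mathbb R\times V$ and $\vartheta_0$. It has dimension at most $r+2$. Let $x$ be the projection of $(1,X)$ onto $\bar V$, and let $\ell_n$ be the empirical logistic loss.

On $\{\vartheta\in\bar V:\|\vartheta\|\le K\}$, the Hessian of $\ell_n$ restricted to $\bar V$ lies between the sample means of $g'(KR)\,xx^\top1\{\|x\|\le R\}$ and $xx^\top$. Take $R$ to be a large constant. By Bernstein's inequality, the eigenvalues of these two matrices on $\bar V$ lie in $[c,C]$ with probability at least $1-C\exp(-cn)$.

The gradient at $\vartheta_0$, restricted to $\bar V$, is an average of centered sub-Gaussian vectors. A union bound over $\mathcal V$ now shows that, with probability at least $1-\exp(-z)$, every feasible $\vartheta$ satisfies
$$
c\|\vartheta-\vartheta_0\|^2-Ct\|\vartheta-\vartheta_0\|\le\ell_n(\vartheta)-\ell_n(\vartheta_0)\le C\|\vartheta-\vartheta_0\|^2+Ct\|\vartheta-\vartheta_0\|.
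$$
Projecting $\beta_0$ onto the good subspace gives a feasible point within $e$ of $\vartheta_0$. Comparing the minimizer with this point gives the claim. ∎
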